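# The Accuracy Plateau of Intermediate Gradient Methods with Relative Inexactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately an intermediate gradient method, stopped at its best moment, can minimize a smooth convex function when every gradient has relative error $\varepsilon$. Kornilov et al. studied two families with noiseless rate $N^{-p}$, $p\in[1,2]$. For the first they obtained accuracy of order $\varepsilon^2$ regardless of $p$, and conjectured that their estimates are tight. We prove matching upper and lower bounds for both families. The attainable accuracy has order $\varepsilon^{2p}$ for the first and $\varepsilon^{2p/(p-1)}$ for the second. So the conjecture fails for every $p>1$, and acceleration has opposite effects on the two families. We also show that no fixed schedule of short steps, momentum coefficients in $[0,1]$ and restarts improves on the rate $N^{-2}+\varepsilon^2/N$ by more than a logarithm. For such methods, full acceleration is possible exactly when $\varepsilon=O(N^{-1/2})$.

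## 1 Introduction

Gradients that come from an inner solver, or that are stored in low precision, carry a deterministic error. Accelerated methods remember past gradients, and therefore also past errors.

For errors of bounded size the effect is well understood [3, 4]. Devolder, Glineur and Nesterov [5] introduced intermediate methods, whose rate $N^{-p}$ trades speed for slower accumulation of errors; see also [7].

We work with Polyak's relative model [12], where the error is at most $\varepsilon$ times the gradient norm. Gradient descent in this model is studied in [20], and accelerated methods in [8, 17]. Kornilov et al. [10] considered the Intermediate Similar Triangle Method (`ISTM`) and the Adaptive Intermediate Method (`AIM`). They proved that `ISTM` reaches accuracy $O(\varepsilon^2LR_0^2)$ for every $p$, where $L$ is the smoothness constant and $R_0$ the initial distance. For $\mu$-strongly convex functions they showed that restarts tolerate $\varepsilon\lesssim(\mu/L)^{1/2}$. From numerical evidence they conjectured that these estimates cannot be improved, and they left the optimal choice of coefficients open.

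Later work designed new methods. The complexity $\sqrt{L/\mu}+\varepsilon L/\mu$ of [18] was improved to $\sqrt{L/\mu}+\varepsilon^2L/\mu$ in [19, 15], up to the usual logarithm. In the convex case, [15] gives the rate $LR_0^2(N^{-2}+\varepsilon^2/N)$ for $\varepsilon$ bounded away from 1. The best lower bound we know is due to Vasin and Gasnikov [16]. It covers all linear-span methods and has order $LR_0^2N^{-2+(2/\pi)\arcsin\varepsilon}$. It excludes full acceleration only when $\varepsilon\ln N\to\infty$. Since it tends to zero with $N$, it does not show where a given method stops improving.

We determine that level, which we call the plateau. Each plateau in the table is tight up to constant factors.

| Method | Reached after | Plateau divided by $LR_0^2$ |
|---|---|---|
| `ISTM` with step parameter $a=1$, $p\in[1,2]$ | $\varepsilon^{-2}$ steps | $\varepsilon^{2p}$ |
| Similar triangles with the best weights | $\varepsilon^{-2}$ steps | $\varepsilon^{4}$ |
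| `AIM` without backtracking, $p\in(1,2]$ | $\varepsilon^{-2/(p-1)}$ steps | $\varepsilon^{2p/(p-1)}$ |

For `AIM` we also find the sharp constant in the exponent that governs the growth of the error. We then prove a lower bound of order $LR_0^2\varepsilon^2/(N\ln(2+\varepsilon^2N))$, for $N\ge\varepsilon^{-2}$, for a class of momentum methods that contains both families. Within this class, it closes the gap between [15] and [16] up to the logarithm.

Several ingredients are borrowed. Our potential has the gradient correction used in the analysis of the optimized gradient method [11]. It exploits the spare squared-gradient term studied in [13], in the linear coupling form of [1]. Huber-type hard functions go back to [6]. Hard functions built along a trajectory appear in [2], and ones fitted to a step schedule appear in [9]. The main new ingredient is a pair of constructions in which relative noise turns repeated braking into a gain of momentum.

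**Paper organization.** Sect. 2 fixes the setting. Sects. 3 and 4 treat `ISTM` and `AIM`, and Sect. 5 treats arbitrary schedules. Full proofs are in the Appendix (Sect. 7).

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean. We write $u\asymp v$ if $u/v$ lies between two positive constants.

**Assumption 1 (Convexity and smoothness).** The function $f:\mathbb R^n\to\mathbb R$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$ with $\|x^0-x^*\|\le R_0$.

**Assumption 2 (Relative noise).** The oracle call at $x^k$ returns a vector $d^k$ with $\|d^k-\nabla f(x^k)\|\le\varepsilon\|\nabla f(x^k)\|$.

**Proposition 2.1 ([14]).** Finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of a convex $L$-smooth function if and only if
$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\frac1{2L}\|g_i-g_j\|^2\quad\text{for all } i,j.\tag{1}$$

For a given method, let $W_N$ be the supremum of $f(\text{output})-f(x^*)$ after $N$ oracle calls. The supremum is over all dimensions, functions and answers allowed by Assumptions 1 and 2. The **plateau** of the method is $\inf_NW_N$.

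Both families are instances of one scheme.

> **Algorithm 1.** Take weights $\alpha_k>0$, their sums $A_k=\alpha_1+\dots+\alpha_k$, and numbers $B_k\in[\alpha_k,A_k]$. Put $\tau_k=\alpha_k/B_k$ and $y^0=z^0=x^0$. For $k=1,\dots,N$ set
> $$x^k=\tau_kz^{k-1}+(1-\tau_k)y^{k-1},\qquad z^k=z^{k-1}-\alpha_kd^k,\qquad y^k=\frac{A_{k-1}y^{k-1}+\alpha_kz^k}{A_k}.$$
> Output $y^N$.

The coefficients of [10] are
$$\texttt{ISTM}:\ \ \alpha_k=\frac{(k+1)^{p-1}}{2aL},\ B_k=A_k;\qquad\quad \texttt{AIM}:\ \ \alpha_k=\frac1L\Big(1+\frac{k-1}{2p}\Big)^{p-1},\ B_k=L\alpha_k^2,$$
where $a\ge1$. We consider `AIM` without constraints and with its smoothness estimate fixed at $L$. We number the oracle calls from 1, and the first update of $z$ follows the same rule as the others.

In both cases $L\alpha_1\le1$ and $0\le L(\alpha_k-\alpha_{k-1})\le1/2$ for $k\ge2$. With $\alpha_0=A_0=0$, this gives
$$L(\alpha_k^2-\alpha_{k-1}^2)\le\alpha_k,\qquad\text{and hence}\qquad L\alpha_k^2\le A_k.\tag{2}$$

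## 3 Plateau of the Intermediate Similar Triangle Method

### 3.1 Convex Case

**Theorem 3.1.** Let $\varepsilon\le1/10$, $p\in[1,2]$ and $a\ge1$. Then `ISTM` satisfies
$$W_N\le\frac{R_0^2}{2A_N}\exp\Big(\min\Big\{\frac{\varepsilon^2N}{1-5\varepsilon},\ 12\,\varepsilon\sqrt{LA_N}\Big\}\Big).$$

**Sketch of the proof.** In one step the noise adds at most $\varepsilon\alpha_k\|\nabla f(x^k)\|\,\|z^{k-1}-x^*\|$ to the potential. The same step removes about $\frac12\alpha_k^2\|\nabla f(x^k)\|^2$. The net relative increase is therefore of order $\varepsilon^2$. See Sect. 7.2.

**Theorem 3.2.** There is an absolute constant $c>0$ with the following property. Run Algorithm 1 with $B_k=A_k$ and any weights satisfying $L\alpha_k^2\le A_k$. Put $\bar h=\max\{\alpha_k^2/A_k:\ k\le N,\ A_k\ge A_N/4\}$. Then for $0<\varepsilon\le1/10$,
$$W_N\ge\frac{cLR_0^2}{1+LA_N}\exp\Big(c\min\Big\{\varepsilon^2\sqrt{A_N/\bar h},\ \varepsilon\sqrt{LA_N}\Big\}\Big).$$

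**Sketch of the proof.** A slope gives the iterates momentum. They then bounce off a sequence of tilted quadratic walls. Each bounce is almost elastic, while the noise pushes along the wall and multiplies the squared momentum by at least $1+\varepsilon$. A last slope converts the momentum into function value. See Sect. 7.4.

**Corollary 3.1.** Let $0<\varepsilon\le1/10$. The plateau of `ISTM` satisfies
$$\inf_NW_N\asymp LR_0^2\min\{a\varepsilon^{2p},\ \varepsilon^2\},$$
with absolute constants. No weights allowed in Theorem 3.2 give a plateau of smaller order than $\varepsilon^4LR_0^2$.

*Proof.* Put $X=N^p/a$. For `ISTM` we have $X/4\le LA_N\le X$. Also $\bar h\le4\alpha_N^2/A_N$, so $\sqrt{A_N/\bar h}\ge N/8$. Both theorems therefore hold with a constant multiple of
$$S=\min\{\varepsilon^2(aX)^{1/p},\ \varepsilon\sqrt X\}$$
in the exponent.

Let $X_*=\max\{\varepsilon^{-2p}/a,\ \varepsilon^{-2}\}$. For $X\ge X_*$ we have $S\ge\sqrt{X/X_*}$. So Theorem 3.2 gives $W_N\gtrsim LR_0^2/X_*$ for all $N$. At the first $N$ with $X\ge X_*$ we have $X\le4X_*$ and $S\le4$, and Theorem 3.1 gives the reverse inequality.

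For general weights, $\bar h\le1/L$. The exponent in Theorem 3.2 is then at least $c\varepsilon^2\sqrt{LA_N}$, which gives the last claim. $\square$

**`ISTM` discussion.** With $a=1$, the rate $N^{-p}$ persists for about $\varepsilon^{-2}$ steps, whatever $p$ is. A faster method gets further in that time. For large $N$, the choice $a\asymp N^p\varepsilon^2$ of [10] keeps $LA_N\asymp\varepsilon^{-2}$, so it has worst-case error of order $\varepsilon^2LR_0^2$ even with exact gradients. The level $\varepsilon^2$ is unavoidable only when $p=1$.

### 3.2 Strongly Convex Case

**Corollary 3.2.** Let $f$ also be $\mu$-strongly convex, and let $\varepsilon\le\frac1{10}(\mu/L)^{1/(2p)}$. Restart `ISTM` with $a=1$ every $N=\lceil(16L/\mu)^{1/p}\rceil$ steps. Then each run at least halves the squared distance to $x^*$.

*Proof.* Here $\varepsilon^2N\le0.17$. By Theorem 3.1, $\frac\mu2\|y^N-x^*\|^2\le4LR_0^2/N^p\le\mu R_0^2/4$. $\square$

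For $p=2$ the tolerance is $(\mu/L)^{1/4}$. This order is already known for the methods of [19, 15]. The corollary shows that the restarted method of [10] has it too.

## 4 Plateau of the Adaptive Intermediate Method

For `AIM`, step $k$ contributes only about $\varepsilon^2B_k/(2A_k-B_k)$ to the exponent. For $p\in(1,2]$,
$$\sum_{k\le N}\frac{B_k}{2A_k-B_k}\sim\kappa_pN^{p-1},\qquad\kappa_p=\frac{p\,(2p)^{1-p}}{2(p-1)}\ \ (p<2),\qquad\kappa_2=\frac13.\tag{3}$$

**Theorem 4.1.** Fix $p\in(1,2]$ and $\delta\in(0,1)$. There are constants $c,C,\varepsilon_0>0$, depending only on $p$ and $\delta$, such that for all $\varepsilon\le\varepsilon_0$ and all $N$, `AIM` satisfies
$$c\,\frac{LR_0^2}{N^p}\,e^{(1-\delta)\kappa_p\varepsilon^2N^{p-1}}\ \le\ W_N\ \le\ C\,\frac{LR_0^2}{N^p}\,e^{(1+\delta)\kappa_p\varepsilon^2N^{p-1}}.$$
Consequently its plateau has order $\varepsilon^{2p/(p-1)}LR_0^2$ and is reached at $N\asymp\varepsilon^{-2/(p-1)}$.

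**Sketch of the proof.** For the upper bound we track the points $x^k-d^k/L$, for which the spare term in the potential is larger. For the lower bound we use a separable function that stops the coordinates one at a time. Stopping one coordinate takes about $(2A_k-B_k)/B_k$ steps. Meanwhile the noise passes part of the braking force to the remaining coordinates, and the squared momentum grows by a factor of about $1+\varepsilon^2$. See Sects. 7.2 and 7.5.

**`AIM` discussion.** Lowering $p$ makes `AIM` more accurate and `ISTM` less accurate. At $p=3/2$ they have the same noiseless rate, but their plateaus are $\varepsilon^6$ and $\varepsilon^3$ respectively. We do not use the estimate for `AIM` in [10]. Its proof treats $d^k$ as a subgradient, which Assumption 2 does not guarantee.

## 5 Momentum Methods with Arbitrary Coefficients

Consider the recursion
$$w^k=x^k-h_kd^k,\qquad s^k=m_ks^{k-1}-b_kd^k,\qquad x^{k+1}=w^k+s^k,\tag{4}$$
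with $x^1=x^0$, $s^0=0$ and output $w^N$. We call it a **momentum method** if $h_k,b_k\in[0,1/L]$ and $m_k\in[0,1]$. The coefficients may depend on $N$ and $\varepsilon$, but not on the oracle's answers.

The class contains Nesterov's method ($b_k=m_kh_k$) and the heavy ball method ($h_k=0$), with any such coefficients. It allows restarts at any prescribed times ($m_k=b_k=0$). By Lemma 7.1, the iterations of `ISTM` and `AIM` also have this form.

**Theorem 5.1.** (a) Let $\varepsilon\in(0,1]$ and $N\ge\varepsilon^{-2}$. Every momentum method satisfies
$$W_N\ge\frac{\varepsilon^2LR_0^2}{4000\,N\ln(2+\varepsilon^2N)}.$$
(b) If $\varepsilon\le1/10$ and $N\le\exp(\varepsilon^{-2})$, some momentum method has $W_N=O\big(LR_0^2(N^{-2}+\varepsilon^2/N)\big)$.

**Sketch of the proof.** If a constant gradient never builds up much momentum, the method is slow even without noise. Otherwise there is a long stretch in which little momentum is lost, and the separable construction applies there. Part (b) follows from the same potential as Theorem 3.1. See Sect. 7.6.

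**Discussion.** The rate in (b) is that of [15]. We include it to show that it is attained inside the class. It follows that momentum methods can guarantee $O(LR_0^2/N^2)$ if and only if $\varepsilon^2N=O(1)$. At its best moment, `AIM` has $N^{-p}\asymp\varepsilon^2/N$. So for every $p\in(1,2]$ it meets the lower bound (a) there, up to the logarithm.

## 6 Conclusions and Future Plans

We found the plateaus of both intermediate families, and the optimal rate of momentum methods up to a logarithm. We do not know whether that logarithm can be removed. Our lower bounds do not cover backtracking, restarts triggered by the oracle's answers, or methods with several momentum vectors.

## 7 Appendix

By scaling we take $L=R_0=1$ and $f(x^*)=0$. Replacing $f$ by $\gamma^2f(\cdot/\gamma)$ rescales a run. So for a lower bound on $W_N$ it suffices to bound the ratio of the final error to $\|x^0-x^*\|^2$.

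### 7.1 Momentum form of Algorithm 1

Put $h_k=\alpha_k\tau_k$, $w^k=x^k-h_kd^k$ and $V^k=A_k(z^k-y^k)=A_{k-1}(z^k-y^{k-1})$. For $k\ge2$ put $\pi_k=(1-\tau_k)/A_{k-1}$ and $\nu_k=\pi_k-\pi_{k+1}$. Then $V^1=0$, and for $k\ge2$,
$$V^k=V^{k-1}-A_{k-1}\alpha_kd^k,\quad x^k=z^{k-1}-\pi_kV^{k-1},\quad w^k=z^k-\pi_kV^k,\quad y^k=z^k-\frac{V^k}{A_k}.\tag{5}$$
Hence (4) holds with $s^k=\nu_kV^k$, $m_k=\nu_k/\nu_{k-1}$ and $b_k=\nu_kA_{k-1}\alpha_k$, except that $s^1=0$ and $b_1=m_1=m_2=0$. If $B_k=A_k$, then $\pi_k=1/A_k$, $w^k=y^k$ and $\nu_k>0$.

**Lemma 7.1.** For `ISTM`, and for `AIM` with $p>1$, we have $\nu_k>0$ and $h_k,m_k,b_k\in[0,1]$.

*Proof.* For `ISTM`, the weights are log-concave, so $\tau_k=\alpha_k/A_k$ is nonincreasing. Hence so is $\nu_k=\tau_{k+1}/A_k$. Also $h_k\le1$ by (2).

For `AIM`, $h_k=1$, $\tau_k=1/\alpha_k$, and
$$\pi_k=\frac{k-1}{A_{k-1}}\cdot\frac{p-1}{2p}\int_0^1\Big(1+\frac{(k-1)t}{2p}\Big)^{-p}dt.$$
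The running means of an increasing concave sequence are increasing and concave. So both factors are positive, strictly decreasing and convex in $k$. Their product has the same properties, and thus $\nu_k$ is positive and nonincreasing.

In both cases $\tau_{k+1}\le\tau_k$ gives $\nu_k\le1/A_{k-1}-1/A_k$. Therefore $b_k\le\alpha_k^2/A_k\le1$. $\square$

### 7.2 Proofs of the upper bounds

Let $x^*=0$, $g^k=\nabla f(x^k)$ and $\phi_k=f(x^k)-\frac{1-\varepsilon}2h_k\|g^k\|^2$.

**Lemma 7.2.** Let $\varepsilon\le1/10$. Suppose that $w^i=x^i-h_id^i$ with $0<h_i\le1$, and $z^i=z^{i-1}-\alpha_id^i$, for all $i$. Then $\phi_i\ge f(w^i)$. Suppose also that at step $k$ there is $D_{k-1}\ge0$ such that, with $C_k=D_{k-1}+\alpha_k$,
$$C_kx^k=D_{k-1}w^{k-1}+\alpha_kz^{k-1},\qquad C_kh_k\le D_{k-1}h_{k-1}+\alpha_k,\qquad\beta_k:=\frac{\alpha_k^2}{C_kh_k}\le1.$$
Then
$$C_k\phi_k+\tfrac12\|z^k\|^2\le D_{k-1}\phi_{k-1}+\tfrac12\|z^{k-1}\|^2+\min\Big\{\frac{\varepsilon^2}{1-5\varepsilon}\cdot\frac{\beta_k}{2-\beta_k}\cdot\frac{\|z^{k-1}\|^2}2,\ \ \varepsilon\alpha_k\|g^k\|\|z^{k-1}\|\Big\}.$$
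When $D_{k-1}=0$, the terms it multiplies are omitted.

*Proof.* Take any point $u$ and put $v=\nabla f(u)$. By (1) and $h_i\le1$,
$$f(x^i)\ge f(u)+\langle v,w^i-u\rangle+h_i\Big[\langle v,d^i\rangle+\tfrac12\|v-g^i\|^2\Big].$$
The bracket equals $\frac12\|v\|^2+\frac12\|g^i\|^2+\langle v,d^i-g^i\rangle$, which is at least $\frac{1-\varepsilon}2(\|v\|^2+\|g^i\|^2)$. Thus
$$\phi_i\ge f(u)+\langle v,w^i-u\rangle+\tfrac{1-\varepsilon}2h_i\|v\|^2.\tag{6}$$
The choice $u=w^i$ gives $\phi_i\ge f(w^i)$.

Now take (6) with $i=k-1$ and $u=x^k$, and multiply it by $D_{k-1}$. Add $\alpha_k$ times the inequality $0\ge f(x^k)-\langle g^k,x^k\rangle+\frac12\|g^k\|^2$, which is also a case of (1). The hypotheses give
$$D_{k-1}\phi_{k-1}\ge C_k\phi_k-\alpha_k\langle g^k,z^{k-1}\rangle+(1-\varepsilon)C_kh_k\|g^k\|^2.$$
With $q=\alpha_k\|g^k\|$, we also have
$$\tfrac12\|z^k\|^2\le\tfrac12\|z^{k-1}\|^2-\alpha_k\langle g^k,z^{k-1}\rangle+\varepsilon q\|z^{k-1}\|+\tfrac12(1+\varepsilon)^2q^2.$$
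Together these prove the claimed inequality with the minimum replaced by
$$\varepsilon q\|z^{k-1}\|-\frac{q^2}2\Big(\frac{2(1-\varepsilon)}{\beta_k}-(1+\varepsilon)^2\Big).$$
The expression in parentheses exceeds $(1-5\varepsilon)(2-\beta_k)/\beta_k$ by $8\varepsilon/\beta_k-7\varepsilon-\varepsilon^2\ge0$. Maximizing over $q$ gives the first bound. Dropping the negative term gives the second. $\square$

**Full proof of Theorem 3.1.** By (2), Lemma 7.2 applies with $C_k=D_k=A_k$ and $\beta_k=1$. Let $E_k=A_k\phi_k+\frac12\|z^k\|^2$, so that $E_0\le1/2$ and $A_Nf(y^N)\le E_N$. The first bound of the lemma gives
$$E_k\le E_{k-1}\exp\big(\varepsilon^2/(1-5\varepsilon)\big).\tag{7}$$
This proves the first estimate.

For the second, we claim that $E_k\le E_{k-1}\exp(6\varepsilon\sqrt{h_k})$. If $h_k\ge\varepsilon^2$, this follows from (7). Otherwise $\phi_k\ge\|g^k\|^2/4$, so $\alpha_k\|g^k\|\le2\sqrt{h_kE_k}$. The second bound of the lemma then gives $E_k\le E_{k-1}+3\varepsilon\sqrt{h_kE_kE_{k-1}}$. Hence $\sqrt{E_k}\le(1+3\varepsilon\sqrt{h_k})\sqrt{E_{k-1}}$, which proves the claim. Finally, $\sum_{k\le N}\sqrt{h_k}=\sum_{k\le N}\alpha_k/\sqrt{A_k}\le2\sqrt{A_N}$. $\square$

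**Proof of the upper bound in Theorem 4.1.** Constants may depend on $p$ and $\delta$. Let $r_k=A_k/\alpha_k$. Comparison with an integral gives $r_k=k/p+O(1)$. So $B_k/A_k\sim p(2p)^{1-p}k^{p-2}$, which proves (3). Moreover,
$$\frac{\alpha_k}{\alpha_{k+1}}=1-\frac{p-1}k+O(k^{-2}),\qquad r_{k+1}=1+\frac{\alpha_k}{\alpha_{k+1}}r_k,\qquad\text{so}\qquad\frac{r_k}{r_{k+1}}=1-\frac1k+O(k^{-2}).$$
By (5), $x^{k+1}=w^k+t_k(z^k-w^k)$, where
$$t_k=\frac{\nu_k}{\pi_k}=\frac{1-\zeta_k}{r_k},\qquad\zeta_k=(r_k-1)\frac{1-\alpha_k/\alpha_{k+1}}{\alpha_k-1}=\frac{p-1}{p(\alpha_k-1)}+O(k^{-p}).$$
Set $C_{k+1}=\alpha_{k+1}/t_k$, $D_k=C_{k+1}-\alpha_{k+1}$ and $\xi_k=C_k/A_k$. Then $\xi_{k+1}=r_k/(r_{k+1}(1-\zeta_k))$. The expansions above give $\xi_k=1+O(k^{1-p})$ and $\xi_{k+1}-\xi_k=O(k^{-p})$. Therefore
$$\frac{D_k}{C_k}=\frac{\xi_{k+1}}{\xi_k}+\frac{(\xi_{k+1}-1)\alpha_{k+1}}{\xi_kA_k}=1+O(k^{-p}),\qquad\beta_k\sim\frac{B_k}{A_k}.$$

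Choose $k_0$ so that for $k\ge k_0$ Lemma 7.2 applies and $\tau_k\le1/2$. All iterates up to $k_0$ are $O(1)$, because $\|d^k\|\le2\|x^k\|$. The product of the numbers $\max\{1,D_k/C_k\}$ converges, because $p>1$. For small $\varepsilon_0$, the lemma and (3) now give
$$A_kf(w^k)\le K:=Ce^{(1+\delta)\kappa_p\varepsilon^2N^{p-1}}\qquad(k\le N).$$

It remains to pass to $y^k$. With $\theta=B_k/A_k$ we have $y^k=\theta w^k+(1-\theta)y^{k-1}$. For $k\ge k_0$ we also have $A_{k-1}/A_k=1-\tau_k\theta\ge1-\theta/2$. Since $1-\theta\le(1-\theta/2)^2$, convexity yields
$$A_kf(y^k)\le\theta K+(1-\theta/2)A_{k-1}f(y^{k-1})\le\max\{2K,\ A_{k-1}f(y^{k-1})\}.$$
Thus $A_Nf(y^N)=O(K)$. $\square$

### 7.3 One-dimensional building blocks

Consider (4) with nonnegative coefficients. The output is $w^N$, or $y^N$ for Algorithm 1. Put
$$P_{j,k}=m_{j+1}\cdots m_k,\qquad P_{j,j}=1,\qquad\sigma_k=\sum_{i\le k}b_iP_{i,k}.$$
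Thus $\sigma_k$ is the value of $s^k$ when all answers equal $-1$.

Each $w^k$, and the output, has the form $x^0-\sum_i\gamma_id^i$ with $\gamma_i\ge0$. Let $H$ bound all the sums $\sum_i\gamma_i$. We can take $H=A_N$ for Algorithm 1, and $H=\sum_{k\le N}h_k+\sum_{k<N}\sigma_k$ for a momentum method.

Nonnegativity also gives a monotonicity property. If $\langle u,d^k\rangle\le0$ for all $k\le j$, then
$$\langle u,x^1\rangle\le\langle u,w^1\rangle\le\langle u,x^2\rangle\le\dots\le\langle u,w^j\rangle.\tag{8}$$

For $\lambda>0$ and $G\in(0,\infty]$, define the **ramp**
$$\psi_{\lambda,G}(q)=\sup_{0\le F\le G}\Big(Fq-\frac{F^2}{2\lambda}\Big).$$
It is convex, nonnegative and $\lambda$-smooth. It vanishes for $q\le0$, and its derivative is $\min\{\lambda q,G\}$ for $q\ge0$.

**Lemma 7.3.** The following hold for scalar runs.

1. Even with exact gradients, $W_N\ge1/(4H+2)$.
2. (Launch.) Let $j<j_0$ and $\sigma_j\sum_{i=j}^{j_0-1}P_{j,i}\ge2$. For a suitable $x^0$, the exact run on $\psi_{1/2,1}(-x)$ has $w^{j_0}=x^{j_0}\ge0$, $\ |w^{j_0}-x^0|\le H$ and $s^{j_0}\ge\sigma_jP_{j,j_0}$.
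3. (Landing.) Suppose that zero answers after step $j$ would put the output at $w^j+\Delta$, where $\Delta>0$. Let $G=\Delta/(2H+2)$. If all answers after step $j$ are at most $G$, then $\psi_{1/2,G}(\text{output}-w^j)\ge\Delta^2/(4H+4)$.

*Proof.* 1. Take $f=\psi_{1,G}$, $x^0=1$ and $G=1/(2H+1)$. The output is at least $1-GH$, so its value is at least $G(1-GH)-G^2/2=1/(4H+2)$.

2. Choose $x^0$ so that answers equal to $-1$ lead to $x^j=-2$. By (8), these are the true derivatives for $k\le j$. All later derivatives lie in $[-1,0]$. Hence $s^i\ge\sigma_jP_{j,i}$ for $i\ge j$, and $x^{j_0}\ge0$. The remaining claims follow.

3. The output is at least $w^j+\Delta-GH$. The ramp there is at least $G(\Delta-GH)-G^2=\Delta^2/(4H+4)$. $\square$

For Algorithm 1 these quantities follow from (5). Answers equal to $-1$ up to step $j$ give
$$V^j=\tfrac12\Big(A_j^2-\sum_{k\le j}\alpha_k^2\Big)\ge\tfrac12A_j^2\big(1-A_j^{-1/2}\big).\tag{9}$$
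Zero answers after step $j$ keep $z$ and $V$ constant, so for $k>j$,
$$x^k-w^j=(\pi_j-\pi_k)V^j,\qquad y^N-w^j=(\pi_j-1/A_N)V^j.\tag{10}$$

### 7.4 `ISTM` lower bound

**Full proof of Theorem 3.2.** Put $T_k=\sqrt{A_k}$. Then $T_k-T_{k-1}\le\sqrt{h_k}\le2(T_k-T_{k-1})$ and $h_k\le1$. For a small absolute constant $c_0$, let
$$\omega=c_0\varepsilon,\qquad\lambda=\min\{1/2,\ \omega^2/\bar h\},\qquad\Sigma=\omega\sqrt\lambda\,T_N.$$
Up to absolute factors, $\Sigma$ is the minimum in the theorem. If $\Sigma\le1$, Lemma 7.3(1) suffices. So assume $\Sigma>1$. Then $\lambda^{-1/2}\le\omega T_N$, and $T_N\ge1/c_0$ is large. The constants in $O(\cdot)$ below are absolute and independent of $c_0$.

*Step 1: one bounce.* Let $T_N/2\le T_j\le3T_N/4$. Start the scalar method from $y^j=0$, $V^j=1$, with exact derivatives of $\psi_{\lambda,\infty}$. We claim that some index $j'>j$ satisfies
$$T_{j'}\le T_j+5/\sqrt\lambda,\qquad y^{j'}\le0,\qquad V^{j'}=-\varrho,\qquad|\varrho-1|\le\varepsilon/2.\tag{11}$$

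Consider the indices $k>j$ with $T_k\le T_j+5/\sqrt\lambda$. They all precede $N$. Put
$$\omega_k=\sqrt{\lambda h_k}\le\omega,\qquad\chi_k=T_{k-1}^2T_k/T_j^3=1+O(\omega),\qquad(X^k,Y^k)=\sqrt\lambda\,T_j^3\,(x^k,y^k).$$
By (5),
$$X^k=Y^{k-1}+\frac{\omega_k}{\chi_k}V^{k-1},\qquad V^k=V^{k-1}-\omega_k\chi_k\max\{X^k,0\},\qquad Y^k=Y^{k-1}+\frac{\omega_k}{\chi_k}V^k.$$
We have $X^{j+1}>0$. As long as $X^k$ stays positive, the matrix taking $(Y^{k-1},V^{k-1})$ to $(Y^k,V^k)$ differs from a rotation through $\omega_k$ by $O(\omega\omega_k)$. The total angle $\vartheta_k=\sum_{i=j+1}^k\omega_i$ satisfies $\sqrt\lambda(T_k-T_j)\le\vartheta_k\le10$. So during this time
$$(Y^k,V^k)=(\sin\vartheta_k,\cos\vartheta_k)+O(\omega).$$

During this time we also have $Y^k=(1-\omega_k^2)X^k>0$. The angle grows by at most $\omega$ per step, so this forces $\vartheta_k\le\pi+O(\omega)$. Hence a first index $j'$ with $X^{j'}\le0$ occurs in the range considered. At that index $y^{j'}=x^{j'}\le0$, $V^{j'}=V^{j'-1}<0$ and $0<Y^{j'-1}\le O(\omega)$. Thus $V^{j'}=-1+O(\omega)$, and (11) holds for small $c_0$.

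*Step 2: the run.* Let $e_0,e_1,\dots$ be orthonormal, and put $u_0=e_0$. Let $j$ and $j_0$ be the first indices with $T_j\ge T_N/4$ and $T_{j_0}\ge T_N/2$. By (9) and (10), the launch condition holds. We launch along $u_0$ with $\Psi_0(x)=\psi_{1/2,1}(-\langle u_0,x\rangle)$. This gives $V^{j_0}=v_0u_0$ with $v_0\gtrsim A_N^2$.

Suppose that $V^{j_{i-1}}=v_{i-1}u_{i-1}$ for a unit vector $u_{i-1}$, and that $T_{j_{i-1}}\le3T_N/4$. Define
$$n_i=\tfrac12u_{i-1}+\tfrac{\sqrt3}2e_i,\qquad n_i'=\tfrac{\sqrt3}2u_{i-1}-\tfrac12e_i,\qquad\Psi_i(x)=\psi_{\lambda,\infty}\big(\langle n_i,x-y^{j_{i-1}}\rangle\big).$$
In stage $i$ the oracle returns $d^k=\|\nabla\Psi_i(x^k)\|\,(n_i-\varepsilon n_i')$. This approximates $\nabla\Psi_i(x^k)$ with relative error $\varepsilon$.

The $n_i$-component performs the bounce of Step 1, scaled by $v_{i-1}/2$. We end the stage at the index $j_i$ given by (11). Then
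$$V^{j_i}=\frac{v_{i-1}}2\Big(-\varrho\,n_i+\big(\sqrt3+\varepsilon(1+\varrho)\big)n_i'\Big)=:v_iu_i,\qquad v_i>0,\quad\|u_i\|=1.$$
Since $|\varrho-1|\le\varepsilon/2$,
$$v_i^2\ge(1+\varepsilon)v_{i-1}^2,\qquad\langle u_i,u_{i-1}\rangle>0,\qquad\langle u_i,n_i\rangle<0,\qquad\langle u_i,n_i-\varepsilon n_i'\rangle<0.\tag{12}$$

Stop at the first $M$ with $T_{j_M}>3T_N/4$. By (11), $T_{j_M}\le0.8\,T_N$ and $M\ge\sqrt\lambda(T_N/4-1)/5$. In particular $\varepsilon M\gtrsim\Sigma$. Put
$$\Delta=v_M\Big(\frac1{A_{j_M}}-\frac1{A_N}\Big)\in\Big[\frac{v_M}{2A_N},\frac{v_M}{A_N}\Big],\qquad G=\frac{\Delta}{2A_N+2}.$$
In the last stage the oracle returns exact gradients of $\Psi_{M+1}(x)=\psi_{1/2,G}(\langle u_M,x-y^{j_M}\rangle)$. Since $G\sum_{k\le N}A_{k-1}\alpha_k\le v_M$, the vector $V^k$ remains a nonnegative multiple of $u_M$. By Lemma 7.3(3),
$$\Psi_{M+1}(y^N)\ge\frac{\Delta^2}{4A_N+4}\gtrsim A_N(1+\varepsilon)^M.\tag{13}$$

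*Step 3: each ramp vanishes outside its own stage.* Let $U_i=\operatorname{span}(e_0,\dots,e_i)$. By (12), for $l\ge i$ the projection of $u_l$ onto $U_i$ is a positive multiple of $u_i$.

We first look at times before stage $i$. An answer $d^k$ from a stage $l<i$ lies in $U_l$ and satisfies $\langle u_l,d^k\rangle\le0$. Hence $\langle u_{i-1},d^k\rangle\le0$, and also $\langle n_i,d^k\rangle\le0$ if $i\le M$. By (8), $\Psi_i$ vanishes at $x^k$ and $y^k$ for all $k\le j_{i-1}$. This covers $1\le i\le M+1$.

We next look at times after stage $i$. During a stage $l\in\{1,\dots,M\}$, the vector $V^k$ lies on the segment from $V^{j_{l-1}}$ to $V^{j_l}$. So for every $k\ge j_i$, the projection of $V^k$ onto $U_i$ is a nonnegative multiple of $u_i$. For these $k$ we get $\langle n_i,V^k\rangle\le0$ if $1\le i\le M$, and $\langle u_0,V^k\rangle\ge0$ if $i=0$. For $k>j_i$, both $x^k-y^{j_i}$ and $y^k-y^{j_i}$ are nonnegative combinations of these vectors. So $\Psi_i$ vanishes at $x^k$ and $y^k$.

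*Step 4: interpolation.* Assign to the points $x^1,\dots,x^N,y^N,y^{j_0}$ the values and gradients of $\sum_i\Psi_i$. A ramp has zero gradient wherever it vanishes. By Step 3, the data at any two of these points therefore agree with a sum of at most two ramps. Such a sum is convex and 1-smooth, so (1) holds.

Proposition 2.1 gives a convex 1-smooth function $f$ with these data, and our answers are admissible for it. All ramps vanish at $y^{j_0}$. So this point minimizes $f$, with value 0, and it lies within $A_N$ of $x^0$. Dividing (13) by $A_N^2$ proves the theorem. $\square$

### 7.5 `AIM` lower bound

Start the scalar recursion (4) from $w^j=0$, $s^j=1$, with exact derivatives of a ramp $\psi_{1,G}$. We call $(j,j']$ a **block with impulse $J>0$** if, for some $G$,
$$x^k\ge0\quad(j<k\le j')\qquad\text{and}\qquad s^{j'}=(1-J)P_{j,j'}.$$
Thus $J$ is the fraction of the momentum that the ramp removes.

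**Lemma 7.4.** Let $j<j_0$ satisfy the launch condition. Let $(j_{i-1},j_i]$, $i=1,\dots,M$, be blocks with impulses $J_i$, where $j_M<N$. Suppose that zero answers after step $j_M$ put the output at $w^{j_M}+\Lambda s^{j_M}$, and that $\Delta_0:=\Lambda\sigma_jP_{j,j_M}>0$. Then
$$W_N\ge\frac{\Delta_0^2}{4H^2(H+1)}\prod_{i=1}^M\big(1+\varepsilon^2J_i^2\big).$$

*Proof.* In $\mathbb R^{M+1}$ define unit vectors by
$$u_M=e_{M+1},\qquad u_{i-1}=\frac{\varepsilon J_ie_i+u_i}{\sqrt{1+\varepsilon^2J_i^2}}.$$
They have nonnegative coordinates, and $u_i\in\operatorname{span}(e_{i+1},\dots,e_{M+1})$.

Write $u_0=(\gamma_1,\dots,\gamma_{M+1})$, and begin with the function $\sum_l\gamma_l^2\psi_{1/2,1}(-x_l/\gamma_l)$. Its exact gradients reproduce the launch along the line $\mathbb Ru_0$. So $s^{j_0}=v_0u_0$ with $v_0\ge\sigma_jP_{j,j_0}$.

We add one ramp at a time. At time $j_{i-1}$ we maintain two properties:

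- the coordinates $l\ge i$ have received only nonpositive answers;
- the projection of $s^{j_{i-1}}$ onto these coordinates is $v_{i-1}u_{i-1}$.

The $i$-th coordinate of $s^{j_{i-1}}$ is then $q=v_{i-1}\varepsilon J_i/\sqrt{1+\varepsilon^2J_i^2}$. Add the ramp $\psi_{1,qG}(x_i-w_i^{j_{i-1}})$, where $G$ belongs to block $i$. By (8), this leaves the earlier gradients unchanged, and $w_i^{j_{i-1}}\ge w_i^{j_0}\ge0$.

During block $i$ the oracle returns
$$d^k=\nabla f(x^k)-\varepsilon F_ku_i,\qquad F_k=\partial_if(x^k).$$
This is admissible, whatever the coordinates $l<i$ do. Coordinate $i$ receives exact derivatives and follows the scalar run of the block, scaled by $q$. Hence $F_k\ge0$, and summing over the block gives
$$\sum_kb_kP_{k,j_i}F_k=J_i\,q\,P_{j_{i-1},j_i}.$$
The coordinates $l>i$ stay nonnegative and have zero partial derivatives, so they receive only the noise. Both properties therefore persist, with
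$$v_i=P_{j_{i-1},j_i}\Big(\frac{v_{i-1}}{\sqrt{1+\varepsilon^2J_i^2}}+\varepsilon J_iq\Big)=P_{j_{i-1},j_i}\,v_{i-1}\sqrt{1+\varepsilon^2J_i^2}.$$

After step $j_M$, add the landing ramp in coordinate $M+1$, with $\Delta=\Lambda v_M$, and return exact gradients. By (8), this ramp does not change the past either.

Each coordinate now carries two ramps whose supports do not overlap. So $f$ is convex, nonnegative and 1-smooth. It vanishes at $w^{j_0}$, which lies within $H$ of $x^0$. Since $\Delta^2\ge\Delta_0^2\prod_i(1+\varepsilon^2J_i^2)$, Lemma 7.3(3) completes the proof. $\square$

**Proof of the lower bound in Theorem 4.1.** Fix a small $\eta>0$ and let $N\to\infty$. The terms $o(1)$ below are uniform over indices in $[\eta N,N]$ and do not depend on $\varepsilon$. Sect. 7.2 gives
$$\pi_k\sim1/A_k,\qquad\nu_k\sim\alpha_k/A_k^2,\qquad b_k\sim B_k/A_k.$$

Consider a block starting after an index $i\in[\eta N,(1-\eta)N]$. Let $b=B_i/A_i$ if $p<2$, and $b=1/2$ if $p=2$. Choose the length and the ramp by
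$$K=\lceil2/b-1\rceil,\qquad G=\frac{1-\eta}{1+b(K-1)/2}.$$
Since $K=o(N)$, throughout the block $P_{i,k}=\nu_k/\nu_i=1+o(1)$ and $b_k=b(1+o(1))$. Starting from $w^i=0$ and $s^i=1$, answers equal to $G$ give, for $1\le l\le K$,
$$s^{i+l}=1-Gbl+o(1),\qquad w^{i+l}=l\Big(1-G-\frac{Gb(l-1)}2+o(1)\Big)\ge0.$$
So $x^{i+l}=w^{i+l}+G\ge G$, and these answers are the true derivatives of $\psi_{1,G}$. The impulse is $GbK+o(1)=1-\eta+o(1)$.

Take $j=\lfloor\eta N/2\rfloor$ and $j_0=\lceil\eta N\rceil$. Fit as many consecutive blocks as possible between $j_0$ and $(1-\eta)N$. On each block $1/K\sim B_k/(2A_k-B_k)$. So by (3) their number is
$$M\sim\kappa_p\big((1-\eta)^{p-1}-\eta^{p-1}\big)N^{p-1}.$$
By (9) and (10), the launch condition holds for large $N$, and $\Delta_0\ge c(p,\eta)A_N$. Lemma 7.4 with $H=A_N$ gives
$$W_N\ge\frac{c'(p,\eta)}{A_N}\big(1+(1-2\eta)^2\varepsilon^2\big)^M.$$
For small $\eta$ and $\varepsilon_0$, this is the claim for all $N\ge N_0(p,\delta)$. Lemma 7.3(1) covers $N<N_0$. $\square$

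**Remark 7.1.** For `ISTM` with $p=2$ and $a=1$, a single step $k$ is a block with impulse $b_k/m_k=h_k$, and $h_k\to1$. The same argument gives $W_N\ge c(\delta)N^{-2}e^{(1-\delta)\varepsilon^2N}$ for $\varepsilon\le\varepsilon_0(\delta)$. So the coefficient of $\varepsilon^2N$ in Theorem 3.1 is asymptotically sharp in this case.

### 7.6 Proof of Theorem 5.1

*Part (a).* Let $\ell=60\,\varepsilon^{-2}\ln(2+\varepsilon^2N)$. If $\sigma_k\le14\ell$ for all $k<N$, then $H\le15\ell N$. Lemma 7.3(1) gives $W_N\ge1/(62\ell N)$, which is enough.

Otherwise $\sigma_{k^*}>14\ell$ for some $k^*<N$. The numbers $P_{i,k^*}\le1$ are nondecreasing in $i$. So the sets
$$I_r=\{i\le k^*:\ 2^{-r-1}<P_{i,k^*}\le2^{-r}\},\qquad r=0,1,\dots,$$
are intervals. Call $\sum_{i\in I}b_i$ the mass of an interval $I$. Since $\sum_r2^{-r}\operatorname{mass}(I_r)>14\ell$, some $I_r$ has mass at least $7\ell$. On that interval, $P_{i,k}\ge1/2$ whenever $i\le k$.

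Since $b_i\le1$, we can cut the interval into three consecutive pieces of mass at least $2\ell$ each. Each piece then has at least $2\ell$ indices.

The first piece provides the launch. Let $j$ be its last index and $j_0=j+1$. Then $\sigma_j\ge\ell\ge2$, so the launch condition holds.

The second piece provides the blocks, with the ramp $\psi_{1,\infty}$. If $w^{k-1}\ge0$ and $s^{k-1}\ge0$, then $d^k=x^k\ge s^{k-1}$. Hence
$$w^k\ge0,\qquad s^k\le(m_k-b_k)s^{k-1}\le m_ke^{-b_k}s^{k-1}.$$
End a block that starts after index $i$ at the first $k$ with $s^k\le P_{i,k}/2$. Its impulse is at least $1/2$, and its mass is at most $1+\ln2<2$. So $M\ge\ell/2$ consecutive blocks fit in the second piece after $j_0$.

The third piece gives $\Lambda=\sum_{i=j_M}^{N-1}P_{j_M,i}\ge\ell$. Hence $\Delta_0\ge\ell^2/2$.

Finally, $\sigma_k\le k$ gives $H\le N^2$. By Lemma 7.4,
$$W_N\ge\frac{\ell^4}{32N^6}\Big(1+\frac{\varepsilon^2}4\Big)^{\ell/2}\ge\frac{\varepsilon^4\,e^{\varepsilon^2\ell/10}}{32(\varepsilon^2N)^6}\ge\frac{\varepsilon^4}{32}\ge\frac{\varepsilon^2}{32N}.$$

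*Part (b).* Let $\gamma=1/(2+\varepsilon^2N)$ and $\alpha_k=1+\gamma(k-1)$. Starting from $w^0=z^0=x^0$, run
$$A_kx^k=A_{k-1}w^{k-1}+\alpha_kz^{k-1},\qquad w^k=x^k-d^k,\qquad z^k=z^{k-1}-\alpha_kd^k.$$
These weights satisfy (2), so $\beta_k=\alpha_k^2/A_k\le1$. The ratios $t_k=\alpha_{k+1}/A_{k+1}$ are nonincreasing. Hence this is a momentum method, with
$$h_k=1,\qquad m_k=\frac{t_k(1-t_{k-1})}{t_{k-1}}\in[0,1],\qquad b_k=t_k(\alpha_k-1)\in[0,\beta_k].$$
Since $A_k\ge k\alpha_k/2$, we have $\beta_k\le2/k+2\gamma$. Thus $\varepsilon^2\sum_{k\le N}\beta_k=O(1)$ when $\ln N\le\varepsilon^{-2}$. Lemma 7.2 with $C_k=D_k=A_k$ gives $f(w^N)=O(1/A_N)$. As $A_N\ge\gamma N^2/2$, this is $O(N^{-2}+\varepsilon^2/N)$. $\square$
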